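# A Short Proof of a Second-Order Sufficient Condition for Nonsmooth Problems with Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dhara, Luc and Tinh gave a sufficient condition for a strict local minimum in a normed space. It concerns a function with a second order approximation satisfying pointwise compactness conditions, on a second order tangentiable set with locally compact tangent cones. We give a short, self-contained proof. Our argument needs the second order inequalities only on one hyperplane for each critical direction, covers the Hilbert space version as well, and yields quadratic growth. We also show that the normed space version, exactly as printed, follows from a first order argument.

2020 Mathematics Subject Classification. 49K27, 90C30, 90C46.

Key words. Second order tangent sets, approximations, tangentiability, sufficient optimality conditions, quadratic growth.

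## 1. Introduction

First order conditions cannot decide whether a feasible point is a minimizer when the problem has critical directions. One must then compare the curvature of the objective function with that of the feasible set. The parabolic tangent set may be empty, and for this reason Penot [10] used it together with an asymptotic second order tangent cone. This approach was pursued in [2, 5] and more recently in [9]. For nonsmooth functions, derivatives can be replaced by the approximations of Jourani and Thibault [6]. These were carried to the second order by Allali and Amahroq [1] and applied to vector problems by Khanh and Tuan [7, 8].

Dhara, Luc and Tinh [4] combined the two approaches in normed spaces by means of second order tangentiability. Their main result is the sufficient condition resting on this notion, [4, Theorem 4.6], which has a Hilbert space variant, [4, Theorem 4.6']. Its proof, the only one we know in this generality, uses a lemma on secants of the unit sphere and then examines four regimes of a feasible sequence. Each regime is divided again according to whether a sequence of bilinear forms is bounded.

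We remove both the lemma and these eight cases. First, we measure the step along a critical direction by a linear functional instead of the norm, so that the second order correction lies in a fixed hyperplane by construction. Second, we write down a single inequality with two terms. Each term tends to $+\infty$ if the sequence behind it escapes to infinity, so neither sequence can escape, and one passage to the limit ends the proof. Under the tangentiability, compactness and first order hypotheses of [4], this gives Theorem 4.3, which contains both theorems of [4]. No result of [4] is used in the proof.

For [4, Theorem 4.6] exactly as printed there is a still shorter proof, because its hypotheses exclude all critical directions (Proposition 4.5). Theorem 4.3 allows critical directions, and its proof does not rely on this degeneracy.

Section 2 treats tangent sets and the one compactness property that we need. Section 3 recalls approximations. The optimality conditions are proved in Section 4, which ends with a comparison with earlier arguments.

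## 2. Tangent directions

Throughout, $X$ is a real normed space, $S\subset X$ and $\bar x\in S$. We write $t_n\downarrow0$ for a positive sequence tending to $0$. The *tangent cone* and the *second order tangent cone* in a direction $u$ are

$$T(S;\bar x)=\{v:\ \exists\, t_n\downarrow0,\ v_n\to v,\ \ \bar x+t_nv_n\in S\},$$

$$T''(S;\bar x;u)=\{z:\ \exists\, t_n,s_n\downarrow0,\ z_n\to z,\ \ \bar x+t_nu+t_ns_nz_n\in S\}.$$

Both are stable under multiplication by positive numbers, and $T''(S;\bar x;0)=T(S;\bar x)$. Requiring $s_n=t_n$ in the second formula defines the *parabolic set* $T^2(S;\bar x;u)$. Requiring $t_n/s_n\to0$ defines the *asymptotic cone* $T_0^2(S;\bar x;u)$.

We claim no novelty for the next fact. See [9, Section 2.1] for related properties in $\mathbb R^n$.

**Lemma 2.1.** *If $u\in T(S;\bar x)$, then $\mathbb Ru\subset T_0^2(S;\bar x;u)$. In particular, $0\in T''(S;\bar x;u)$.*

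*Proof.* Let $\bar x+\tau_nv_n\in S$ with $\tau_n\downarrow0$ and $v_n\to u$, and let $\lambda\in\mathbb R$. For large $n$ put

$$s_n=(\tau_n+\|v_n-u\|)^{1/2},\qquad t_n=\frac{\tau_n}{1+\lambda s_n},\qquad z_n=\lambda v_n+\frac{v_n-u}{s_n}.$$

Then $t_nu+t_ns_nz_n=\tau_nv_n$, $t_n/s_n\to0$ and $z_n\to\lambda u$. ■

For a cone $K$, let $[K]_\varepsilon$ consist of $0$ and the vectors $x\ne0$ with $\operatorname{dist}(x/\|x\|,K)<\varepsilon$.

**Definition 2.2** ([4]). The set $S$ is *second order tangentiable* at $\bar x$ if, whenever $u\in T(S;\bar x)$ and $\varepsilon>0$, some neighborhood $U$ of $0$ satisfies

$$\operatorname{cone}[(S-\bar x)\cap U]\cap(u+U)\subset u+[T''(S;\bar x;u)]_\varepsilon.$$

This property enters only through the following lemma. It isolates an extraction argument that is carried out twice in [4].

**Lemma 2.3.** *Let $S$ be second order tangentiable at $\bar x$, let $u\in T(S;\bar x)$, and let $K=T''(S;\bar x;u)$ be locally compact. Suppose that $x_n\in S$, $x_n\to\bar x$, $\alpha_n>0$, and that the vectors $d_n=\alpha_n(x_n-\bar x)-u$ are nonzero and tend to $0$. Then $\{d_n/\|d_n\|\}$ has a convergent subsequence.*

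*Proof.* For any neighborhood $U$ of $0$, the vector $u+d_n$ eventually lies in $\operatorname{cone}[(S-\bar x)\cap U]\cap(u+U)$. Hence there are $k_n\in K$ with $k_n-d_n/\|d_n\|\to0$. The sequence $\{k_n\}$ is bounded, so a fixed positive multiple of it lies in a compact neighborhood of $0$ in $K$. It therefore has a convergent subsequence. ■

## 3. Approximations

Let $X^*$ be the dual of $X$, and let $B(X)$ be the normed space of continuous bilinear forms on $X\times X$.

**Definition 3.1.** A pair of nonempty sets $A_f\subset X^*$, $B_f\subset B(X)$ is a *second order approximation* of $f:X\to\mathbb R$ at $\bar x$ if, whenever $t_n\downarrow0$ and $u_n\to u\neq0$, there are $\bar a_n,a_n\in A_f$ and $b_n\in B_f$ such that

$$f(\bar x+t_nu_n)-f(\bar x)=t_n\bar a_n(u_n)+o(t_n),\tag{1}$$

$$f(\bar x+t_nu_n)-f(\bar x)=t_na_n(u_n)+\tfrac12t_n^2\,b_n(u_n,u_n)+o(t_n^2).\tag{2}$$

In [4, Definitions 3.1 and 3.3] the remainders are given by functions attached to directions $u$ and to pairs of directions $(u,z)$. Applying those definitions to $u$ and $(u,0)$ gives (1) and (2). Thus every second order approximation in the sense of [4] is one in the present sense.

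## 4. Optimality conditions

We use the compactness notions of [4], which derive from [7]. Write $\xrightarrow{\rm p}$ for pointwise convergence in $X^*$ or $B(X)$.

**Definition 4.1.** Let $M$ be a subset of $X^*$ or of $B(X)$, and put

$$\text{p-cl}\,M=\{m:\ \exists\, m_n\in M,\ m_n\xrightarrow{\rm p}m\},$$

$$\text{p-}M_\infty=\{m:\ \exists\, m_n\in M,\ t_n\downarrow0,\ t_nm_n\xrightarrow{\rm p}m\}.$$

The set $M$ is *relatively p-compact* if each sequence in $M$ has a pointwise convergent subsequence. It is *abp-compact* if each sequence in $M$ has a subsequence $\{m_n\}$ that either is bounded and pointwise convergent, or satisfies $\|m_n\|\to\infty$ and $m_n/\|m_n\|\xrightarrow{\rm p}m_*\ne0$.

If $\{a_n\}\subset X^*$ and $\{b_n\}\subset B(X)$ are bounded, with pointwise limits $a$ and $b$, and if $y_n\to y$, then

$$a_n(y_n)\to a(y),\qquad b_n(y_n,y_n)\to b(y,y).\tag{3}$$

Indeed, replacing $y_n$ by $y$ changes the left sides by $O(\|y_n-y\|)$.

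From now on, $(A_f,B_f)$ is a second order approximation of $f$ at $\bar x$. The first three hypotheses of [4, Theorems 4.6 and 4.6'] are the following.

(i) $S$ is second order tangentiable at $\bar x$, and $T''(S;\bar x;u)$ is locally compact for each $u\in T(S;\bar x)$.

(ii) $A_f$ is bounded and relatively p-compact, and $B_f$ is abp-compact.

(iii) $a(u)\ge0$ for all $a\in A_f$ and $u\in T(S;\bar x)$.

A *critical direction* is a unit vector $u\in T(S;\bar x)$ such that $a(u)\le0$ for some $a\in\text{p-cl}\,A_f$.

**Lemma 4.2.** *Assume* (i) *and* (ii). *If $x_n\in S\setminus\{\bar x\}$, $x_n\to\bar x$ and $f(x_n)-f(\bar x)\le o(\|x_n-\bar x\|)$, then a subsequence of $v_n=(x_n-\bar x)/\|x_n-\bar x\|$ converges to a critical direction.*

*Proof.* Apply Lemma 2.3 with the direction $0$ and $\alpha_n=1$. Along a subsequence, $v_n$ tends to a unit vector $u$, which lies in $T(S;\bar x)$ by definition. By (1), there are $\bar a_n\in A_f$ with $\bar a_n(v_n)\le o(1)$. By (ii) and (3), a pointwise limit $\bar a$ of a subsequence of $\{\bar a_n\}$ satisfies $\bar a(u)\le0$. ■

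**Theorem 4.3** (Second order sufficient condition). *Assume* (i)–(iii). *Suppose that for each critical direction $u$ there is $\ell\in X^*$ with $\ell(u)=1$ such that, for all $a\in\text{p-cl}\,A_f$ and $b\in\text{p-cl}\,B_f$,*

(a) *$a(z)+\frac12b(u,u)>0$ for every $z\in T^2(S;\bar x;u)\cap\ker\ell$;*

(b) *$a(z)>0$ for every nonzero $z\in T_0^2(S;\bar x;u)\cap\ker\ell$;*

(c) *$b_*(u,u)>0$ for every nonzero $b_*\in\text{p-}(B_f)_\infty$.*

*Then there is $\kappa>0$ such that $f(x)\ge f(\bar x)+\kappa\|x-\bar x\|^2$ for all $x\in S$ near $\bar x$. In particular, $\bar x$ is a strict local minimizer of $f$ on $S$.*

*Proof.* We take $\bar x=0$ and $f(0)=0$, and pass to subsequences without relabeling. If the conclusion fails, there are $x_n\in S\setminus\{0\}$ with $x_n\to0$ and $f(x_n)<\|x_n\|^2/n$. By Lemma 4.2 we may assume that $x_n/\|x_n\|$ tends to a critical direction $u$. Take the corresponding $\ell$ and put, for large $n$,

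$$t_n=\ell(x_n),\qquad u_n=\frac{x_n}{t_n},\qquad w_n=\frac{u_n-u}{t_n}.$$

Since $t_n/\|x_n\|\to\ell(u)=1$, we have $t_n\downarrow0$ and $u_n\to u$. By construction,

$$x_n=t_nu+t_n^2w_n,\qquad w_n\in\ker\ell.$$

Choose $a_n$ and $b_n$ as in (2). By (ii) we may assume that $a_n\xrightarrow{\rm p}a\in\text{p-cl}\,A_f$. By (iii), $a_n(u_n)\ge t_na_n(w_n)$. Dividing (2) by $t_n^2$ therefore gives

$$a_n(w_n)+\tfrac12b_n(u_n,u_n)\le o(1).\tag{4}$$

We find the limits of the two terms separately, using (3).

*The first term.* We may assume that $\|w_n\|\to r\in[0,\infty]$. If $r>0$, Lemma 2.3 with $\alpha_n=1/t_n$ and $d_n=t_nw_n$ lets us also assume that $w_n/\|w_n\|$ tends to a unit vector $e\in\ker\ell$. So if $r<\infty$, then $w_n$ converges to some $z\in T^2(S;0;u)\cap\ker\ell$, and $a_n(w_n)\to a(z)$. If $r=\infty$, the numbers $s_n=t_n\|w_n\|=\|u_n-u\|$ satisfy $s_n\downarrow0$ and $t_n/s_n\to0$, whence $e\in T_0^2(S;0;u)$. Then $a_n(w_n)/\|w_n\|\to a(e)>0$ by (b), and $a_n(w_n)\to+\infty$.

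*The second term.* Take a subsequence given by abp-compactness. If it is bounded, then $b_n(u_n,u_n)\to b(u,u)$ for some $b\in\text{p-cl}\,B_f$. Otherwise $\|b_n\|\to\infty$ and $b_n(u_n,u_n)/\|b_n\|\to b_*(u,u)$ for some nonzero $b_*\in\text{p-}(B_f)_\infty$. Then $b_n(u_n,u_n)\to+\infty$ by (c).

Both terms thus have limits in $(-\infty,+\infty]$, and by (4) neither limit is $+\infty$. Hence $a(z)+\frac12b(u,u)\le0$, contrary to (a). ■

The two theorems of Dhara, Luc and Tinh follow at once. Below, $\mathbb R_+=[0,\infty)$ and $\mathbb R_{++}=(0,\infty)$.

**Corollary 4.4** ([4, Theorems 4.6 and 4.6']). *Assume* (i)–(iii) *and one of the following conditions.*

(iv) *For each critical direction $u$, condition* (c) *holds and, for all $a\in\text{p-cl}\,A_f$ and $b\in\text{p-cl}\,B_f$,*

$$a(z)+\tfrac12b(u,u)>0\quad\forall\, z\in T^2(S;\bar x;u)\setminus\mathbb R_{++}u,$$

$$a(z)>0\quad\forall\, z\in T_0^2(S;\bar x;u)\setminus\mathbb R_+u.$$

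(iv') *$X$ is a Hilbert space, and* (iv) *holds with the two ranges of $z$ replaced by $T^2(S;\bar x;u)\cap u^\perp$ and $(T_0^2(S;\bar x;u)\cap u^\perp)\setminus\{0\}$, respectively.*

*Then $\bar x$ is a strict local minimizer of $f$ on $S$.*

*Proof.* Under (iv), the Hahn–Banach theorem gives $\ell\in X^*$ with $\ell(u)=1$, and (a) and (b) hold because $\ker\ell\cap\mathbb Ru=\{0\}$. Under (iv'), take $\ell=\langle u,\cdot\rangle$. In both cases Theorem 4.3 applies. ■

Condition (iv) removes only the ray $\mathbb R_+u$ from the asymptotic cone, although this cone contains the whole line $\mathbb Ru$. This leads to a second proof of [4, Theorem 4.6], which uses neither Theorem 4.3 nor the expansion (2).

**Proposition 4.5.** *Under* (i)–(iv) *there is no critical direction, and there is $\kappa>0$ such that $f(x)\ge f(\bar x)+\kappa\|x-\bar x\|$ for all $x\in S$ near $\bar x$.*

*Proof.* Suppose that $u$ is critical, and take any $a\in A_f$. By Lemma 2.1, $-u\in T_0^2(S;\bar x;u)\setminus\mathbb R_+u$. So (iv) gives $a(-u)>0$, contrary to (iii). If the growth estimate failed, there would be $x_n\in S\setminus\{\bar x\}$ with $x_n\to\bar x$ and $f(x_n)-f(\bar x)<\|x_n-\bar x\|/n$. Lemma 4.2 would then produce a critical direction. ■

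Thus [4, Theorem 4.6] is true, but as printed it does not apply even to $f(x)=x^2$ on $\mathbb R$. Theorem 4.3 shows that it remains true with $\mathbb Ru$ in place of $\mathbb R_+u$, which removes this defect. The next example has critical directions, empty parabolic sets in these directions, and an unbounded $B_f$.

**Example 4.6.** Let $X=\mathbb R^2$ with any norm, let $\bar x=0$, and set

$$S=\{(\xi,\eta):\ \eta\ge|\xi|^{3/2}\},\qquad f(\xi,\eta)=\eta-\xi^2+|\xi|^{3/2}.$$

Let $A_f$ consist of the functional $a(\xi,\eta)=\eta$, and let $B_f$ consist of the forms $\beta\xi\xi'$ with $\beta\ge-2$. Then (1) holds since $a=Df(0)$, and (2) holds without remainder on taking $\beta=2|\xi|^{-1/2}-2$ for $\xi\neq0$. Condition (i) is automatic in finite dimensions, where the tangent cones are closed and every set is second order tangentiable [4, Proposition 2.2]. Condition (ii) is clear, and (iii) holds because $T(S;0)=\{\eta\ge0\}$.

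The critical directions are the two unit vectors $u=(u_1,0)$. Take $\ell(\xi,\eta)=\xi/u_1$. Then (a) holds because $T^2(S;0;u)=\emptyset$. A nonzero element of $T_0^2(S;0;u)\cap\ker\ell$ has the form $(0,\eta)$ with $\eta>0$, which gives (b). The nonzero elements of $\text{p-}(B_f)_\infty$ are the positive multiples of $\xi\xi'$, which gives (c). So Theorem 4.3 applies. On the boundary of $S$, however, $f(x)=o(\|x\|)$. By Proposition 4.5, no approximation of $f$ satisfies (i)–(iv).

**Remark 4.7.** The argument by contradiction and the content of Lemmas 2.3 and 4.2 are present in [4]. The alternative between bounded and unbounded corrections $w_n$ goes back to Penot [10]; see also [5] and the proof of [9, Proposition 2.2]. The normalization of unbounded forms $b_n$ is used in [4, 7, 8]. Christof and Wachsmuth [3] follow the scalar sequence $a(w_n)$, with infinite limits allowed, for a single functional $a$ and a single bilinear form. Their hypothesis is stated through a curvature functional rather than through tangent sets.

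The simplification of the second order argument comes from two points. The parameter $t_n=\ell(x_n)$, familiar from writing a curve as a graph over its tangent line, replaces both parts of [4, Lemma 4.5]. Conditions (b) and (c) then act independently on the two terms of (4), so that no combination of the behaviors of $\{w_n\}$ and $\{b_n\}$ needs an argument of its own.
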